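\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\id}{\mathbb I}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
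\newcommand{\eps}{\varepsilon}

\title{A Sharp Forgetting Threshold for Haar-Scrambled Quantum Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trajectory-based quantum diffusion model needs a forward process whose pure state stops depending on the source. We determine when this can be achieved quickly if each step applies a Haar-random unitary to $n$ qudits and then a fixed channel $\cN$ to every qudit. We take $n$ large and consider sources made of mildly separated pure states, not too many in number, chosen independently of the unitaries. The answer is decided by the entropy $S$ and the entanglement cost $E_C$ of the Choi state of $\cN$. If $S<E_C$, then with overwhelming probability every unraveling, however adaptive or collective, keeps all but $2^{-\Omega(n)}$ bits of source information for $2^{\Omega(n)}$ steps. If $S>E_C$, a source-blind unraveling erases the source in two steps in expected Wasserstein distance. It does so in $O(1)$ steps in mutual information under a rank condition that covers depolarizing and dephasing noise. Under the same condition, the Belavkin--Staszewski envelope collapses in $O(1)$ steps on both sides of the threshold. For qubit depolarization the critical retention is $0.8494\ldots$. If only product Kraus operators are allowed, the threshold moves to the entanglement-breaking point. The general lower bounds use the recent exponential strong converse for entanglement cost; the value $0.8494\ldots$ is established without it.
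\end{abstract}

\section{Introduction}
A diffusion model generates data by reversing a process that has destroyed them. This presupposes that an affordable number of forward steps leads to a law that no longer depends on the source. In a quantum model, the requirement can be placed on the density operator or on the random pure state that realizes it. A reverse model trained on state-resolved trajectories needs the second.

Qian and Qian \cite{qq} made this distinction quantitative. They introduced the least source information $V_\xi$ that survives a channel-compatible pure-state refinement and used it to build noise schedules. They also showed that it can strictly exceed the density-level Belavkin--Staszewski (BS) envelope in every dimension $d\ge3$. Their forward channel is global depolarization with retention $a$. For that channel, resetting the whole state with probability $1-a$ already makes the information decay as $a^T$, and the one-step gaps in their qutrit experiments are of order $10^{-3}$ nats. They propose carrying the method over to other noise families. This raises a more basic question: if a many-body forward process erases the source from the density operator, can some trajectory erase it in comparable time?

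We answer this question for a process that combines the two standard ingredients of quantum diffusion models, scrambling \cite{quddpm} and noise \cite{msquddpm}:
\begin{equation}
 \Phi_t(\rho)=\cN^{\otimes n}\!\left(U_t\rho U_t^\dagger\right).
\label{eq:model}
\end{equation}
The $U_t$ are independent Haar unitaries on $n$ qudits. They are drawn once and are known to whoever designs the trajectory. Let $\tau$ be the normalized Choi state of $\cN$. The best trajectory undergoes a transition at
\begin{equation}
 S(\tau)=E_C(\tau),
\label{eq:threshold}
\end{equation}
where $S$ is the von Neumann entropy and $E_C$ is the entanglement cost. With more noise, the source can be forgotten in a bounded number of steps. With less noise, every trajectory remembers it for exponentially many steps.

The two sides of \eqref{eq:threshold} measure two things a refinement can do. It can spread a pure state over about $2^{nS}$ directions, or it can compress all states into about $2^{nE_C}$ directions. Spreading followed by compression erases the source when the first number exceeds the second. We prove that no other strategy works at a lower noise level.

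\paragraph{Contributions.}
All statements concern large $n$ and sources that are independent of the unitaries and resolved in the sense of Definition~\ref{def:resolved}. Polynomially many states at inverse-polynomial distances qualify.
\begin{itemize}[leftmargin=*]
\item \textbf{A threshold over all unravelings.} For every $\cN$ with $S<E_C$, no trajectory loses more than $2^{-cn}$ bits within $2^{cn}$ steps, even if it knows the source and all future unitaries (Theorem~\ref{thm:memory}). For every $\cN$ with $S>E_C$, an explicit source-blind trajectory forgets in two steps in Wasserstein distance. If $\cN$ is regular (Definition~\ref{def:regular}), it forgets in $O(1)$ steps in mutual information (Theorem~\ref{thm:forget}).
\item \textbf{An exponential static--dynamic separation.} For regular noise of any strength, the BS envelope is exponentially small after $O(1)$ steps (Proposition~\ref{prop:static}). When $S<E_C$, the gap between the envelope and the reachable information is therefore essentially all of the source information, and it lasts for exponential time.
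\item \textbf{Consequences for schedule design.} For qubit depolarization, a schedule whose retentions stay a fixed amount above $a_c=0.8494\ldots$ needs exponentially many steps (Theorem~\ref{thm:depol}). With qudit-by-qudit monitoring, the exponential phase extends to every channel that is not entanglement breaking (Theorem~\ref{thm:local}).
\end{itemize}

\section{Related work}
The refinement model and the inequality between $V_\xi$ and the BS envelope are from \cite{qq}, which builds on maximal $f$-divergences \cite{matsumoto} and optimal unravelings \cite{ruibal}. Long memory in monitored scrambling dynamics is known from the purification transition and its reading as error correction \cite{gh,cbqa}. Exponential lifetimes in Haar models with a prescribed measurement are derived in \cite{fhh,lifetime}. The transition disappears when the environments of all time steps are measured jointly \cite{bca}. These works ask what survives \emph{given the measurement record}. We ask what the current state alone reveals, and we optimize the measurement. The resulting threshold differs from the coherent-information threshold (Table~\ref{tab:qubit}). Density-level distinguishability thresholds for scrambled states are studied in \cite{liu}.

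A second line of work chooses the unraveling so as to reduce trajectory entanglement or nonstabilizerness \cite{vp,kolodrubetz,ci,cbc,cichy,fioroni}. The optimization there is over decompositions of the local noise channels, and \cite{cichy} anticipates better thresholds from multi-qubit unravelings. We know of no earlier matching upper and lower thresholds for forgetting over all adaptive, collective unravelings.

Several of our tools are standard: nets with concentration of measure \cite{hlw,as}, second-moment decoupling \cite{decoupling}, and the Scrooge or GAP ensemble \cite{jrw,gap}. The general lower bound uses the exponential strong converse for entanglement cost, proved in three recent preprints \cite{sc1,sc2,sc3}. For depolarizing noise we can use Beigi's quantum Faber--Krahn inequality \cite{beigi} instead.

\section{Trajectory model and scrambled forward process}
\label{sec:model}
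Fix a channel $\cN$ on $\CC^{d_0}$ with $d_0\ge2$. Put $d=d_0^n$, $\cM=\cN^{\otimes n}$, $S=S(\tau)$ and $E_C=E_C(\tau)$. Recall that $E_C(\tau)=\inf_l E_F(\tau^{\otimes l})/l$, where $E_F$ is the entanglement of formation \cite{hht}. Logarithms are binary and $h$ is the binary entropy. The constants $c,C>0$, and the meaning of ``large $n$'', depend only on $\cN$.

Pure states are written as unit vectors modulo phase, with trace distance
$\delta(u,v)=(1-|\langle u,v\rangle|^2)^{1/2}$.
The Wasserstein-1 distance for this metric is $W$. A representation $\xi$ consists of distinct pure states $\psi_1,\dots,\psi_m$ and a joint law of a finite source label $X$ and an initial state $K_0\in\{\psi_i\}$. It is fixed before the unitaries are drawn. We write $J_0=I(X{:}K_0)$.

\begin{definition}[Trajectories]
Given the unitaries, an \emph{informed trajectory} is a pure-state process $(K_t)$, adapted to a filtration $(\mathcal H_t)$ with $X$ measurable at time $0$, such that
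\begin{equation}
 \E\big[K_tK_t^\dagger\,\big|\,\mathcal H_{t-1}\big]=\Phi_t\big(K_{t-1}K_{t-1}^\dagger\big).
\label{eq:barycenter}
\end{equation}
It is \emph{source-blind} if the conditional law of $K_t$ depends on the past only through $K_{t-1}$. The law of $K_t$ given $K_0=\psi_i$ is denoted $\mu_t^i$.
\end{definition}

A source-blind trajectory is a sequence of refinements in the sense of \cite{qq}. Let $V_\xi^{(T)}$ be the infimum of $I(X{:}K_T)$ over these trajectories. We prove lower bounds for all informed trajectories and upper bounds with source-blind ones.

\begin{definition}[Resolved source]
\label{def:resolved}
The representation $\xi$ is \emph{$c$-resolved} if $\log m\le2^{cn}$ and $\delta(\psi_i,\psi_j)\ge2^{-cn}$ for $i\ne j$.
\end{definition}

\begin{definition}[Regular noise]
\label{def:regular}
The channel $\cN$ is \emph{regular} if the span of its Kraus operators contains $d_0$ rank-one operators whose ranges together span $\CC^{d_0}$.
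\end{definition}

Every channel of full Kraus rank is regular. So is every nonunitary unital qubit channel, because up to unitaries its Kraus span contains $\id$ and a Pauli matrix. Regularity is used only to pass from approximate to exact agreement of pure states.

The \emph{Gaussian refinement} of a density operator $\sigma$ is the law $\Gamma_\sigma$ on pure states defined by
\begin{equation}
 \int f\,\mathrm d\Gamma_\sigma=\E\,\|\sigma^{1/2}g\|^2f(\sigma^{1/2}g).
\label{eq:gaussian}
\end{equation}
Here $g$ is a standard complex Gaussian vector, $f$ is evaluated on the normalized vector, and a zero vector contributes zero. This is the Scrooge ensemble \cite{jrw,gap}, and its barycenter is $\sigma$.

\section{Static benchmark}
Let $\cE_T$ be the ensemble of density operators at time $T$, and let $B(\cE_T)$ be its BS envelope. Let $V_\xi(\Phi_T\circ\dots\circ\Phi_1)$ be the least information left by a single source-blind refinement of the composite channel. By \cite[Proposition~8]{qq} and composition of kernels,
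\begin{equation}
 B(\cE_T)\le V_\xi(\Phi_T\circ\dots\circ\Phi_1)\le V_\xi^{(T)}\le J_0 .
\label{eq:chain}
\end{equation}
The first two quantities have no threshold.

\begin{proposition}[Static collapse]
\label{prop:static}
Let $\cN$ be regular and $n$ large. For every $\xi$ and $T\ge1$, the output $K'$ of the Gaussian refinement of $\Phi_T\circ\dots\circ\Phi_1(K_0K_0^\dagger)$ satisfies
\begin{equation}
 \E_U\, I(X{:}K')\le(2+\log m)\,2^{n(C-cT)}.
\label{eq:fast}
\end{equation}
\end{proposition}
Each noisy layer shrinks the difference of two density operators by a factor $2^{-cn}$ on average, and Gaussian refinements of very close faithful states nearly coincide (Appendix~\ref{app:forget}). The proposition bounds the second term of \eqref{eq:chain} as well as the first. The separation below therefore comes from requiring a pure state at the intermediate times.

\section{The forgetting threshold}
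\begin{theorem}[Exponential memory]
\label{thm:memory}
Suppose $S<E_C$. There is $c>0$ such that the following holds for large $n$ and every $c$-resolved $\xi$. With probability at least $1-\exp(-2^{cn})$ over the unitaries, every informed trajectory satisfies, for all $t\le2^{cn}$ and all $i,j$,
\begin{equation}
 I(X{:}K_t)\ge J_0-2^{-cn},
 \qquad
 W(\mu_t^i,\mu_t^j)\ge\delta(\psi_i,\psi_j)-2^{-cn}.
\label{eq:memory}
\end{equation}
The same holds if a single Haar unitary is reused at every step.
\end{theorem}

The second inequality shows that the memory is visible at coarse resolution. Two orthogonal initial states lead to laws at almost the largest possible distance. No source-independent prior is then close to both.

\paragraph{Proof idea.}
Choose $S<R'<R<E_C$. Up to a small error, every Kraus operator of $\cM$ lies in one space of dimension $2^{nR'}$. All strategies together therefore reach only about $\exp(t\,2^{nR'})$ distinguishable states in $t$ steps. Because $R<E_C$, no Kraus decomposition puts appreciable weight on $2^{nR}$ singular directions per operator. Operators this spread out bring two given scrambled states closer only with probability about $\exp(-2^{nR})$. A union bound now covers every pair of measurement histories. It produces sets $Z_t^i$, one for each initial state, that stay apart and that no strategy can leave. Appendix~\ref{app:memory} gives the proof.

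\medskip
For the other direction, take $E_C<R<S$. There is a Kraus decomposition $(L_y)$ of $\cM$ whose operators have rank at most $2^{nR}$ up to an exponentially small error (Lemma~\ref{lem:cost}). The \emph{alternating trajectory} uses the Gaussian refinement at odd steps. At an even step $t$ it moves from $v$ to the direction of $L_yU_tv$ with probability $\|L_yU_tv\|^2$. It is source-blind and does not depend on $\xi$ or on future unitaries.

\begin{theorem}[Forgetting in bounded time]
\label{thm:forget}
Suppose $S>E_C$. For large $n$, every $\xi$ and all $t\ge1$, the alternating trajectory satisfies
\begin{equation}
 \E_U\,W(\mu_{2t}^i,\mu_{2t}^j)\le2^{-cnt}\,\delta(\psi_i,\psi_j).
\label{eq:contract}
\end{equation}
If $\cN$ is also regular, then for all $T\ge1$,
\begin{equation}
 \E_U\, I(X{:}K_T)\le(2+\log m)\,2^{n(C-cT)}.
\label{eq:forget}
\end{equation}
\end{theorem}

\paragraph{Proof idea.}
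The odd step produces a Gaussian vector with about $2^{nS}$ effective directions. A linear image of a Gaussian vector is Gaussian, so after the even step each branch is described by its covariance alone. That covariance lives on about $2^{nR}\ll2^{nS}$ dimensions, where decoupling makes it almost independent of the input. This gives a contraction in $W$. After a bounded number of rounds the remaining distance is far below the smallest eigenvalue of the next output, and one more Gaussian step makes the laws agree in total variation (Appendix~\ref{app:forget}).

\section{Qubit schedules and local refinements}
For two-qubit states $E_C=E_F$ \cite{dong,af}, so Wootters' formula \cite{wootters} makes \eqref{eq:threshold} explicit for every qubit channel. Table~\ref{tab:qubit} lists three families. In each of them, trajectories can forget while the coherent information is still positive.

\begin{table}[ht]
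\centering
\caption{Critical retentions $a_c$. The parameter $a$ multiplies, respectively, the Bloch vector, the off-diagonal entries, and the excited population; $p=3(1-a)/4$. The last two columns give the zero of the coherent information of $\tau$ and the entanglement-breaking point. Amplitude damping is not regular, so below its $a_c$ we obtain only \eqref{eq:contract}.}
\label{tab:qubit}
\small
\begin{tabular}{lccccc}
\toprule
Noise & $S$ & $E_C$ & $a_c$ & Coh.\ inf. & EB\\
\midrule
Depolarizing & $h(p)+p\log3$ & $h\big(\tfrac12-\sqrt{p(1-p)}\big)$ & $0.8494$ & $0.7476$ & $1/3$\\[2pt]
Dephasing & $h\big(\tfrac{1-a}2\big)$ & $h\big(\tfrac{1-\sqrt{1-a^2}}2\big)$ & $1/\sqrt2$ & $0$ & $0$\\[2pt]
Amplitude damping & $h\big(\tfrac{1-a}2\big)$ & $h\big(\tfrac{1-\sqrt{1-a}}2\big)$ & $(\sqrt5-1)/2$ & $1/2$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

A scheduler also chooses the noise level of each step. Let $\cD_a(\rho)=a\rho+(1-a)\Tr(\rho)\id/2$. Let $p_c=0.1129\ldots$ be the unique solution in $(0,1/2)$ of
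\begin{equation}
 h(p)+p\log3=h\Big(\tfrac12-\sqrt{p(1-p)}\Big),
\label{eq:pc}
\end{equation}
and put $a_c=1-4p_c/3$.

\begin{theorem}[Depolarizing schedules]
\label{thm:depol}
Use $\cD_{a_t}^{\otimes n}$ as the noise of step $t$ in \eqref{eq:model}, and fix $a\in(0,1)$. Constants now depend only on $a$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $a>a_c$, the conclusion of Theorem~\ref{thm:memory} holds simultaneously for all schedules with $a_t\in[a,1]$, including schedules chosen adaptively along the trajectory.
\item If $a<a_c$ and $n$ is large, every fixed schedule with $a_t\in[0,a]$ has a source-blind trajectory satisfying \eqref{eq:forget}.
\end{enumerate}
\end{theorem}

The proof in Appendix~\ref{app:depol} does not use the recent results on entanglement cost. In case (i), the reverse burdens $I(X{:}K_{t-1})-I(X{:}K_t)$ of \cite{qq} sum to at most $2^{-cn}$ over the first $2^{cn}$ steps. So if $J_0$ is bounded below, no equal-information schedule of subexponential length uses only such steps. Many gentle steps cannot replace a few strong ones.

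The exponential scale is the correct one. At constant retention $a$, all qubits are reset together with probability $(1-a)^n$, which gives $V_\xi^{(T)}\le(1-(1-a)^n)^TJ_0$.

The Gaussian refinement measures the environments of all $n$ qudits jointly, and some collective measurement is necessary. Call an informed trajectory \emph{local} if each step is generated by a finite Kraus decomposition of $\cM$ into tensor products of single-qudit operators. The decomposition may depend on the past. This includes measuring the environments one at a time with feed-forward.

\begin{theorem}[Local threshold]
\label{thm:local}
If $\cN$ is not entanglement breaking, the conclusion of Theorem~\ref{thm:memory} holds for all local trajectories. If $\cN$ is entanglement breaking and $n$ is large, a local source-blind trajectory satisfies \eqref{eq:forget}.
\end{theorem}
Product operators have only $O(n)$ parameters, so the union bound succeeds as soon as $E_C>0$ (Appendix~\ref{app:depol}). For depolarizing noise with $1/3<a<a_c$, collective monitoring thus forgets in $O(1)$ steps, while local monitoring needs $2^{\Omega(n)}$.

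\section{Discussion and conclusion}
For Haar-scrambled local noise, the density operator does not determine how long a trajectory takes to forget its source. That time is bounded or exponential according to the sign of $S(\tau)-E_C(\tau)$. The dichotomy holds for every channel in Wasserstein distance and for regular channels in mutual information. It also gives the entanglement cost a role in a problem that contains no entanglement-manipulation task.

Scrambling is essential to the slow phase. Without it, resetting qubits independently erases the source under $\cD_a^{\otimes n}$ in $O(\log n)$ steps. Our lower bound uses the full concentration of Haar measure, and we do not prove it for circuits of polynomial size. We also do not claim that the Gaussian refinement can be implemented efficiently. The critical case $S=E_C$ remains open, as does the decay of mutual information for nonregular noise with $S>E_C$.

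\appendix

\section{Kraus decompositions and entanglement cost}
\label{app:kraus}
Schatten norms are written $\|\cdot\|_p$. Let $s_1(A)\ge s_2(A)\ge\cdots$ be the singular values of an operator on $\CC^d$. We use the normalized trace $\tr=\Tr/d$ and the norms
\[
 |A|_2=(\tr A^\dagger A)^{1/2},
 \qquad
 |A|_{(k)}=\Big(\frac1d\sum_{j\le k}s_j(A)^2\Big)^{1/2}\le|A|_2 .
\]
An \emph{instrument} is a finite family $(A_y)$ with $\sum_yA_y^\dagger A_y=\id$. In particular $\sum_y|A_y|_2^2=1$.

Diagonalizing $\tau$ and taking tensor products gives
\[
 \cM(\rho)=\sum_e\lambda_eR_e\rho R_e^\dagger,\qquad \tr R_e^\dagger R_{e'}=\delta_{ee'}.
\]
Here $(\lambda_e)$ is the $n$-fold product of the nonzero spectrum of $\tau$. Under this law, Hoeffding's inequality shows that $-\frac1n\log\lambda_e$ deviates from $S$ by a fixed amount only with exponentially small probability. The Kraus decompositions of $\cM$ are the families
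\begin{equation}
 A_y=\sum_eO_{ye}\sqrt{\lambda_e}\,R_e,\qquad O^\dagger O=\id .
\label{eq:kraus}
\end{equation}
Applying $A_y$ to half of a maximally entangled state gives a vector $\chi_y$ with squared Schmidt coefficients $s_j(A_y)^2/d$, and $\sum_y\chi_y\chi_y^\dagger=\tau^{\otimes n}$. Every finite decomposition of $\tau^{\otimes n}$ arises in this way \cite{hjw}.

We quote the following result from \cite[Theorem~8]{sc1}; see also \cite[Theorem~3.1]{sc2} and \cite{sc3}.

\medskip\noindent
\textbf{Exponential strong converse.} \emph{Let $\tau$ be a finite-dimensional bipartite state and $0\le R<E_C(\tau)$. There are $C,c>0$ such that, for all $n$, every state prepared by LOCC from a maximally entangled state of Schmidt rank at most $2^{nR}$ has fidelity at most $C2^{-cn}$ with $\tau^{\otimes n}$.}

\begin{lemma}
\label{lem:cost}
Fix $R>0$. For some $c>0$ depending on $\cN$ and $R$, and all large $n$:
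\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $R<E_C$ and $k=\lfloor2^{nR}\rfloor$, every Kraus decomposition of $\cM$ has $\sum_y|A_y|_{(k)}^2\le2^{-cn}$.
\item If $R>E_C$, there is a Kraus decomposition $L_y=L_y^0+L_y^1$ of $\cM$ with $\rank L_y^0\le2^{nR}$, $|L_y^0|_2\le|L_y|_2$ and $\sum_y|L_y^1|_2^2\le2^{-cn}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\chi_y'$ keep the $k$ largest Schmidt terms of $\chi_y$, and put
\[
 w=\sum_y|A_y|_{(k)}^2=\sum_y\|\chi_y'\|^2=\sum_y\langle\chi_y',\chi_y\rangle.
\]
The state $w^{-1}\sum_y\chi_y'\chi_y'^\dagger$ can be prepared by teleportation from a maximally entangled state of rank $k$. Purify it and $\tau^{\otimes n}$ with a register for $y$. The purifications have overlap $\sqrt w$, so the squared fidelity is at least $w$. The strong converse now bounds $w$.

(b) Choose $l$ and a finite Kraus decomposition of $\cN^{\otimes l}$ whose Choi vectors have average entanglement less than $lR$. Let $(L_y)$ be the tensor product of $\lfloor n/l\rfloor$ copies of it and of a fixed decomposition on the remaining sites. Index singular values blockwise. Then $\pi(y,j)=s_j(L_y)^2/d$ is a product probability law. The variable $-\log\pi(j|y)$ is a sum of independent bounded terms, and its mean on a full block is the average entanglement. It therefore exceeds $nR$ with probability at most $2^{-cn}$. Let $L_y^0$ keep the singular terms with $\pi(j|y)\ge2^{-nR}$. There are at most $2^{nR}$ of them for each $y$.
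\end{proof}

\section{Proof of exponential memory}
\label{app:memory}
\subsection{Concentration of overlaps}
\begin{lemma}
\label{lem:conc}
Let $F,F'$ satisfy $|F|_2,|F'|_2\le1$ and $\|F\|_\infty^2,\|F'\|_\infty^2\le4d/k$. For unit vectors $u,v$, a Haar unitary $U$ and $0<s\le1$,
\[
 \Pr\Big(\big|\langle FUu,F'Uv\rangle-\tr(F^\dagger F')\langle u,v\rangle\big|>s\Big)\le C_0e^{-c_0ks^2},
\]
with absolute constants $C_0,c_0>0$.
\end{lemma}
\begin{proof}
By polarization,
\[
 \langle FUu,F'Uv\rangle=\frac1{16}\sum_{j,l=0}^3\mathrm i^{-j-l}\,\big\|(F+\mathrm i^jF')\,U(u+\mathrm i^lv)\big\|^2 .
\]
Each squared norm is a constant in $[0,4]$ times $\|N\phi\|^2$, where $\phi$ is uniform on the sphere, $|N|_2\le2$ and $\|N\|_\infty^2\le16d/k$. The function $\phi\mapsto\|N\phi\|$ is $\|N\|_\infty$-Lipschitz and has root mean square $|N|_2$. By L\'evy's lemma \cite[Chapter~5]{as}, it lies within $s/20$ of $|N|_2$ except with probability $O(e^{-c_0ks^2})$. In that case $\|N\phi\|^2$ is within $s/4$ of its mean. Sum over the sixteen terms.
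\end{proof}

\subsection{Sets that confine every trajectory}
Fix $0<\eps\le1/8$, an integer $1\le k\le d$, a finite set $\cG$ of operators, and an operator $0\preceq D\preceq4\id$ with $\tr D\le\eps^2$. None of these depends on the unitaries. Call an instrument $(A_y)$ \emph{admissible} if there are $G_y\in\cG$ such that, with $\alpha_y=|A_y|_2$,
\begin{equation}
 \sum_y|A_y|_{(k)}^2\le\eps^2,
 \qquad
 \sum_y(A_y-\alpha_yG_y)^\dagger(A_y-\alpha_yG_y)\preceq D .
\label{eq:admissible}
\end{equation}

\begin{proposition}
\label{prop:confine}
Let $U_1,\dots,U_T$ be independent Haar unitaries, or all equal to one Haar unitary, and let $2T\le d$. Except with probability
\begin{equation}
 4C_0T^3m^2(|\cG|+2)^{2T}\exp\!\big(-c_0k\eps^4/4T^2\big),
\label{eq:failure}
\end{equation}
there are finite sets $Z_t^i$ of pure states, with $Z_0^i=\{\psi_i\}$, that have the following two properties for $1\le t\le T$. First,
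\begin{equation}
 \delta(Z_t^i,Z_t^j)^2\ge\delta(\psi_i,\psi_j)^2-2t\eps .
\label{eq:apart}
\end{equation}
Second, for every unit vector $v$ and every admissible instrument,
\begin{equation}
 \Big(\sum_y\|A_yU_tv\|^2\,\delta(A_yU_tv,Z_t^i)^2\Big)^{1/2}\le\delta(v,Z_{t-1}^i)+4\sqrt\eps .
\label{eq:track}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Construction.} For $G\in\cG$, let $G^\flat$ be $G$ with its $k$ largest singular terms deleted. Put $\widetilde G=G^\flat$ if $|G|_{(k)}<|G^\flat|_2$, and $\widetilde G=0$ otherwise. In both cases $\widetilde G=\Pi G$ for an orthogonal projector $\Pi$, and
\begin{equation}
 |\widetilde G|_2^2\ge|G|_2^2-2|G|_{(k)}^2,
 \qquad
 \|\widetilde G\|_\infty^2\le\frac dk\,|\widetilde G|_2^2 .
\label{eq:flat}
\end{equation}
The second bound uses $s_{k+1}(G)^2\le d|G|_{(k)}^2/k$. Let $\cF$ consist of $\id$ and the operators $\widetilde G/|\widetilde G|_2$ with $\widetilde G\ne0$. Define $Z_t^i$ as the set of directions of the nonzero vectors $FU_t\omega$, for $F\in\cF$ and $\omega\in Z_{t-1}^i$.

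\emph{The good event.} We require
\begin{equation}
 \big|\langle FU_t\omega,F'U_t\omega'\rangle-\tr(F^\dagger F')\langle\omega,\omega'\rangle\big|\le\eps^2
\label{eq:good}
\end{equation}
for all $t\le T$, all $\omega,\omega'\in\bigcup_iZ_{t-1}^i$ and all $F,F'\in\cF\cup\{D^{1/2}\}$. An instance is specified by $t$, two initial states and two words of $t$ operators. There are at most $Tm^2(|\cG|+2)^{2T}$ instances. If the unitaries are independent, $\omega$ and $\omega'$ are independent of $U_t$, and Lemma~\ref{lem:conc} applies to each instance directly.

Now suppose $U_t=U$ for all $t$, and fix an instance. Computing $U\omega$ and $U\omega'$ from the two words takes $2t$ successive applications of $U$. Orthonormalize the arguments as they arise. Whenever an argument lies in the span of the vectors already obtained, add a new orthonormal vector by a fixed rule. This gives $e_1,\dots,e_{2t}$, where $e_l$ is a function of $Ue_1,\dots,Ue_{l-1}$. Given these earlier images, $U$ is a Haar isometry between the two orthogonal complements, so $Ue_l$ is uniform on the sphere orthogonal to them. Hence $(Ue_l)_{l\le2t}$ has the law of the first $2t$ columns of a Haar unitary. By Lemma~\ref{lem:conc}, except with probability $4T^2C_0\exp(-c_0k\eps^4/4T^2)$,
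\[
 \big|\langle FUe_l,F'Ue_{l'}\rangle-\tr(F^\dagger F')\,\delta_{ll'}\big|\le\eps^2/2T\qquad\text{for all }l,l'.
\]
This matrix of errors has operator norm at most $\eps^2$. Since $\omega,\omega'$ lie in the span of the $e_l$, \eqref{eq:good} follows. In both models the union bound gives \eqref{eq:failure}. Assume \eqref{eq:good} from now on.

\emph{Separation.} Let $o_t$ be the largest modulus of an overlap between $Z_t^i$ and $Z_t^j$. For $F,F'\in\cF$ we have $|\tr F^\dagger F'|\le1$ and $\|FU_t\omega\|^2\ge1-\eps^2$. Therefore
\[
 o_t\le\frac{o_{t-1}+\eps^2}{1-\eps^2}\le o_{t-1}+\eps .
\]
Since $o_0,o_t\le1$, we get $o_t^2\le o_0^2+2t\eps$, which is \eqref{eq:apart}.

\emph{Confinement.} Take an admissible instrument and $\omega\in Z_{t-1}^i$, and put $\zeta=U_t\omega$. Taking $\tr$ in \eqref{eq:admissible} gives $\sum_y|A_y-\alpha_yG_y|_2^2\le\eps^2$. By the triangle inequality,
\[
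 \sum_y\alpha_y^2|G_y|_2^2\ge(1-\eps)^2,
 \qquad
 \sum_y\alpha_y^2|G_y|_{(k)}^2\le4\eps^2 .
\]
Together with \eqref{eq:flat} and \eqref{eq:good}, this yields
\[
 \sum_y\alpha_y^2\|\widetilde G_y\zeta\|^2\ge(1-\eps^2)\big((1-\eps)^2-8\eps^2\big)\ge1-4\eps .
\]
Next, \eqref{eq:good} with $F=F'=D^{1/2}$ gives $\sum_y\|(A_y-\alpha_yG_y)\zeta\|^2\le2\eps^2$. As $\sum_y\|A_y\zeta\|^2=1$,
\[
 \sum_y\alpha_y^2\|G_y\zeta\|^2\le(1+2\eps)^2\le1+5\eps .
\]
Because $\widetilde G_y\zeta$ is an orthogonal projection of $G_y\zeta$, subtracting the last two displays gives $\sum_y\alpha_y^2\|(G_y-\widetilde G_y)\zeta\|^2\le9\eps$. Hence
\begin{equation}
 \Big(\sum_y\|(A_y-\alpha_y\widetilde G_y)\zeta\|^2\Big)^{1/2}\le2\eps+3\sqrt\eps\le4\sqrt\eps .
\label{eq:onset}
\end{equation}

For any vector $u$, the number $\|u\|\,\delta(u,Z)$ is the Euclidean distance from $u$ to the cone $\CC Z$. Given $v$, choose $\omega\in Z_{t-1}^i$ and $|z|\le1$ with $\|v-z\omega\|=\delta(v,Z_{t-1}^i)$. The vector $z\alpha_y\widetilde G_y\zeta$ lies in $\CC Z_t^i$, so
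\[
 \dist(A_yU_tv,\CC Z_t^i)\le\|A_yU_t(v-z\omega)\|+\|(A_y-\alpha_y\widetilde G_y)\zeta\| .
\]
Take the $\ell^2$ norm over $y$. The first term contributes exactly $\|v-z\omega\|$, and \eqref{eq:onset} bounds the second. This proves \eqref{eq:track}.
\end{proof}

\subsection{From confinement to information}
\begin{lemma}
\label{lem:criterion}
Fix $c>0$ and let $\eps=2^{-8cn}$. Suppose $\eps^{-5}\log(|\cG|+2)\le k\le d$ and $\xi$ is $c$-resolved. For large $n$, in either model of Proposition~\ref{prop:confine}, the following holds with probability at least $1-\exp(-2^{cn})$. The bounds \eqref{eq:memory} hold for $t\le2^{cn}$ and for every process whose step $t$, conditionally on the past, applies $U_t$ and then either
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item an admissible instrument, or
\item any pure-state refinement of a channel all of whose Kraus decompositions are admissible.
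\end{enumerate}
\end{lemma}
\begin{proof}
Take $T=\lfloor\eps^{-1/8}\rfloor$. Then $k\eps^4/T^2\ge\eps^{-3/4}\log(|\cG|+2)$, while $T$ and $\log m$ are at most $\eps^{-1/8}$. So \eqref{eq:failure} is at most $\exp(-2^{cn})$ for large $n$. Work on the good event.

Condition on $K_0=\psi_i$ and put $\delta_t=\delta(K_t,Z_t^i)$. We claim that
\begin{equation}
 \E[\delta_t^2\mid\mathcal H_{t-1}]^{1/2}\le\delta_{t-1}+4\sqrt\eps .
\label{eq:drift}
\end{equation}
In case (a) this is \eqref{eq:track}. In case (b), Carath\'eodory's theorem replaces the conditional law of $K_t$ by a finitely supported law with the same barycenter and the same mean of $\delta_t^2$. Let its weights and states be $w_y$ and $u_y$. By \cite{hjw}, after padding with zeros, $\sqrt{w_y}\,u_y=A_yU_tK_{t-1}$ for some Kraus decomposition $(A_y)$ of the channel. So \eqref{eq:track} applies again.

Minkowski's inequality and \eqref{eq:drift} give $\E\delta_t^2\le16t^2\eps$. Under any coupling of $\mu_t^i$ and $\mu_t^j$, the triangle inequality and \eqref{eq:apart} bound the mean distance below by
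\[
 \delta(\psi_i,\psi_j)-\sqrt{2t\eps}-8t\sqrt\eps\ \ge\ \delta(\psi_i,\psi_j)-10\eps^{3/8}.
\]
This proves the Wasserstein bound.

For the information bound, \eqref{eq:apart} shows that distinct sets $Z_t^i$ are at distance at least $\eps^{1/8}/2$. Estimate $K_0$ by the set nearest to $K_t$. An error requires $\delta_t\ge\eps^{1/8}/4$, which has probability at most $256\sqrt\eps$ by Markov's inequality. By Fano's inequality,
\[
 H(K_0|K_t)\le h(256\sqrt\eps)+256\sqrt\eps\,\log m\le\eps^{1/8}
\]
for large $n$. Finally, $J_0\le I(X{:}K_0K_t)\le I(X{:}K_t)+H(K_0|K_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Choose $S<R'<R<E_C$. Put $k=\lfloor2^{nR}\rfloor$, which is at most $d$, and $\eps=2^{-8cn}$ with $c$ small. The set $\cT=\{e:\lambda_e\ge2^{-nR'}\}$ has at most $2^{nR'}$ elements. Let $A^\circ$ be the orthogonal projection of $A$ onto the span of $\{R_e:e\in\cT\}$. By \eqref{eq:kraus}, every Kraus decomposition of $\cM$ satisfies
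\begin{equation}
 \sum_y(A_y-A_y^\circ)^\dagger(A_y-A_y^\circ)=\sum_{e\notin\cT}\lambda_eR_e^\dagger R_e=:D_0\preceq\id .
\label{eq:atypical}
\end{equation}
The number $\tr D_0=\sum_{e\notin\cT}\lambda_e$ is exponentially small, so it is at most $\eps^2/4$ when $c$ is small.

Let $\cG$ be an $\eta$-net, for $|\cdot|_2$, of the unit ball of that span, with $\eta=\eps/(2\sqrt d)$. A volume argument gives
\[
 \log|\cG|\le2|\cT|\log(3/\eta)=O(n2^{nR'}).
\]
Since $\|\cdot\|_\infty\le\sqrt d\,|\cdot|_2$, we can choose $G_y\in\cG$ with $\|A_y^\circ-\alpha_yG_y\|_\infty\le\alpha_y\eps/2$. The second condition in \eqref{eq:admissible} then holds with $D=2D_0+\eps^2\id/2$. The first holds for small $c$ by Lemma~\ref{lem:cost}(a). If also $40c<R-R'$, then $k\ge\eps^{-5}\log(|\cG|+2)$ for large $n$. Lemma~\ref{lem:criterion}(b) completes the proof.
\end{proof}

\section{Proofs of forgetting and static collapse}
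\label{app:forget}
\subsection{Gaussian refinements}
For a block-diagonal state $\sigma=\bigoplus_y\sigma_y$ with blocks on $\CC^d$, define the law $\Gamma_\sigma$ on pure states of $\CC^d$ by summing \eqref{eq:gaussian} over the blocks.

\begin{lemma}[Contraction]
\label{lem:transport}
Let $\Lambda$ be a channel with such block-diagonal outputs. Let $v,v'$ be distinct pure states, let $\Delta_1,\Delta_2,\Delta_3$ be Pauli matrices on their span, and put $\theta=\sum_l\|\Lambda(\Delta_l)\|_1$. Then
\[
 W\big(\Gamma_{\Lambda(vv^\dagger)},\Gamma_{\Lambda(v'v'^\dagger)}\big)\le3\sqrt{2\theta}\;\delta(v,v').
\]
\end{lemma}
\begin{proof}
Call the two outputs $\sigma,\sigma'$, and let $b^2=2-2\|\sigma^{1/2}\sigma'^{1/2}\|_1$ be their squared Bures distance. We show that $W\le3b$ and $b^2\le2\theta\,\delta(v,v')^2$.

By polar decomposition there are unitaries $O_y$ with $\sum_y\|\sigma_y^{1/2}-\sigma_y'^{1/2}O_y\|_2^2=b^2$. Put $u_y=\sigma_y^{1/2}g$ and $u_y'=\sigma_y'^{1/2}O_yg$, so that $\sum_y\E\|u_y-u_y'\|^2=b^2$. Let $f$ be $1$-Lipschitz for $\delta$; after adding a constant, $0\le f\le1$. Since $\|u'\|\,\delta(u,u')\le\|u-u'\|$,
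\[
 \big|\|u\|^2f(u)-\|u'\|^2f(u')\big|\le(\|u\|+2\|u'\|)\,\|u-u'\| .
\]
Sum over $y$, take expectations and apply Cauchy--Schwarz. Kantorovich duality gives $W\le3b$.

Some measurement has outcome laws $P,P'$ on $\sigma,\sigma'$ with $b^2=\sum_o(\sqrt{P_o}-\sqrt{P_o'})^2$ \cite{fc}. Pull its effects back through $\Lambda$ and compress them to the span of $v,v'$. Each resulting positive $2\times2$ matrix has the form $M_o=\alpha_o\id+\beta_ow_ow_o^\dagger$, with $\alpha_o,\beta_o\ge0$ and $\|w_o\|=1$. We have $\beta_o\le\sum_l|\Tr M_o\Delta_l|$, and hence $\sum_o\beta_o\le\theta$. The map $s\mapsto(\alpha_o+\beta_os^2)^{1/2}$ is $\sqrt{\beta_o}$-Lipschitz, so
\[
 \big|\sqrt{P_o}-\sqrt{P_o'}\big|\le\sqrt{\beta_o}\,\|v-v'\| .
\]
Choosing phases with $\langle v,v'\rangle\ge0$ gives $\|v-v'\|^2\le2\delta(v,v')^2$.
\end{proof}

\begin{lemma}[Smoothing]
\label{lem:smooth}
Let $\cN$ be regular, let $\rho,\rho'$ be fixed states, and let $\Phi=\cM(U\cdot U^\dagger)$ with $U$ Haar. Then
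\[
 \E\,\TV\big(\Gamma_{\Phi(\rho)},\Gamma_{\Phi(\rho')}\big)\le2^{Cn}\|\rho-\rho'\|_1^{1/2}.
\]
\end{lemma}
\begin{proof}
Write the operators in Definition~\ref{def:regular} as $a_ib_i^\dagger$, with $\|b_i\|=1$ and $(a_i)$ a basis. The channel $\cN$ dominates a small multiple of $\sum_ia_ib_i^\dagger(\cdot)b_ia_i^\dagger$ in the completely positive order, and tensor powers preserve this order. Let $v$ be a top eigenvector of $\rho$, so that $\rho\succeq vv^\dagger/d$. For some $\kappa>0$ depending only on $\cN$,
\[
 \sigma:=\Phi(\rho)\succeq\frac{\kappa^nw}d\,\id,
 \qquad
 w=\min_{i_1,\dots,i_n}|\langle b_{i_1}\otimes\dots\otimes b_{i_n},Uv\rangle|^2 .
\]
Each squared overlap has density at most $d$. Thus $\Pr(w\le s)\le d^2s$ and $\E w^{-1/2}\le2d$. In particular $\sigma$ is almost surely faithful.

Put $\sigma'=\Phi(\rho')$ and $\eta=d\|\rho-\rho'\|_1/(\kappa^nw)$. Then $(1-\eta)\sigma\preceq\sigma'\preceq(1+\eta)\sigma$. Integrating out the radius in \eqref{eq:gaussian} shows that $\Gamma_\sigma$ has density
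\[
 \phi\longmapsto\frac d{\det\sigma}\,\langle\phi,\sigma^{-1}\phi\rangle^{-(d+1)}
\]
with respect to the uniform law. For $\eta<1$, it follows that
\[
 \frac{\mathrm d\Gamma_{\sigma'}}{\mathrm d\Gamma_\sigma}\ge(1-\eta)^{d+1}(1+\eta)^{-d}\ge1-3d\eta .
\]
So in all cases $\TV\le\min(1,3d\eta)\le\sqrt{3d\eta}$. Take expectations.
\end{proof}

We also need to pass from total variation to information. Let $X\to K_0\to K$ be a Markov chain, let $\pi_i=\Pr(K_0=\psi_i)$, and let $\mu^i$ be the conditional laws of $K$, with mixture $\bar\mu$. The density $r=\mathrm d\mu^i/\mathrm d\bar\mu$ is at most $1/\pi_i$, and on that range $r\ln r-r+1\le(r-1)_+\ln(1/\pi_i)+(1-r)_+$. Integrating gives $I(K_0{:}K)\le\sum_i\pi_i\TV(\mu^i,\bar\mu)\log(e/\pi_i)$. By data processing and convexity,
\begin{equation}
 \E_U\,I(X{:}K)\le(2+\log m)\max_{i,j}\E_U\TV(\mu^i,\mu^j).
\label{eq:tvinfo}
\end{equation}

\subsection{Decoupling}
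Conjugation by unitaries acts irreducibly on the traceless matrices. By Schur's lemma, for traceless $\Delta$ and any operators $C_e$,
\begin{equation}
 \E\Big\|\sum_eC_eU\Delta U^\dagger C_e^\dagger\Big\|_2^2
 \le\frac{\|\Delta\|_2^2}{d^2-1}\Big\|\sum_eC_e\otimes\overline{C_e}\Big\|_2^2
 \le2\|\Delta\|_2^2\sum_{e,e'}|\tr C_e^\dagger C_{e'}|^2 .
\label{eq:twirl}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
Let $\rho_t^i=\Phi_t\circ\dots\circ\Phi_1(\psi_i\psi_i^\dagger)$. For $C_e=\sqrt{\lambda_e}R_e$, the last sum in \eqref{eq:twirl} equals $(\Tr\tau^2)^n$. If $\cN$ is not unitary, then $\Tr\tau^2<1$, and iteration gives
\begin{equation}
 \E\|\rho_t^i-\rho_t^j\|_1\le\sqrt{2d}\,\big(2(\Tr\tau^2)^n\big)^{t/2}\le2^{n(C-ct)}
\label{eq:density}
\end{equation}
for large $n$. A regular channel is not unitary. Apply Lemma~\ref{lem:smooth} to $\rho_{T-1}^i$ and $\rho_{T-1}^j$, which are independent of $U_T$. Jensen's inequality, \eqref{eq:density} and \eqref{eq:tvinfo} then give \eqref{eq:fast}.
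\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forget}]
Fix $E_C<R<R'<S$, and take $(L_y)$ from Lemma~\ref{lem:cost}(b). Consider an odd step with unitary $U$ and the next step with unitary $U'$. Starting from $v$, put $u=\cM(Uvv^\dagger U^\dagger)^{1/2}g$. The mean of a test function $f$ after both steps is $\sum_y\E\|L_yU'u\|^2f(L_yU'u)$. Each $L_yU'u$ is a complex Gaussian vector, so the two-step law is $\Gamma_{\Lambda(vv^\dagger)}$ for the channel
\[
 \Lambda(\rho)=\bigoplus_yL_yU'\,\cM(U\rho U^\dagger)\,U'^\dagger L_y^\dagger .
\]

We bound $\E\|\Lambda(\Delta)\|_1$ for a fixed rank-two $\Delta$ with eigenvalues $\pm1$. Let $\beta$ be an exponentially small upper bound on both $\sum_y|L_y^1|_2^2$ and the total mass of the $\lambda_e$ that exceed $2^{-nR'}$. Let $\cM_0$ keep the terms of $\cM$ with $\lambda_e\le2^{-nR'}$. Put
\[
 Y=\cM(U\Delta U^\dagger),\qquad Y_0=\cM_0(U\Delta U^\dagger),\qquad Q=Y_0-\tr(Y_0)\,\id .
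\]
Splitting $\Delta$ into its two eigenprojectors gives $\|Y_0\|_1\le2$ and $\E\|Y-Y_0\|_1\le2\beta$. As $Y$ is traceless, $|\Tr Y_0|\le\|Y-Y_0\|_1$. With \eqref{eq:twirl} applied to $\cM_0$, we obtain
\[
 \E\|Y-Q\|_1\le4\beta,\qquad\|Q\|_1\le4,\qquad\E\|Q\|_2^2\le\E\|Y_0\|_2^2\le4\cdot2^{-nR'} .
\]
Let $Q'=U'QU'^\dagger$. The matrix $Q$ is traceless and independent of $U'$. The rank bound on $L_y^0$ and a second use of \eqref{eq:twirl} give
\[
 \sum_y\E\|L_y^0Q'L_y^{0\dagger}\|_1\le2^{nR/2}\big(8\cdot2^{-nR'}\big)^{1/2}\sum_y|L_y^0|_2^2\le3\cdot2^{-n(R'-R)/2}.
\]
The remainder in block $y$ is $L_y^1Q'L_y^\dagger+L_y^0Q'L_y^{1\dagger}$. Expand $Q$ in eigenvectors; their images under $U'$ are uniform on the sphere. By Cauchy--Schwarz, the expected trace norms of the remainders sum to at most $8\sum_y|L_y^1|_2|L_y|_2\le8\sqrt\beta$. Altogether,
\[
 \E\|\Lambda(\Delta)\|_1\le4\beta+8\sqrt\beta+3\cdot2^{-n(R'-R)/2}.
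\]

Lemma~\ref{lem:transport} and Jensen's inequality now show that, for every fixed pair $v,v'$ and large $n$,
\[
 \E\,W\big(\Gamma_{\Lambda(vv^\dagger)},\Gamma_{\Lambda(v'v'^\dagger)}\big)\le2^{-cn}\delta(v,v').
\]
Condition on $U_1,\dots,U_{2t}$ and integrate this bound against an optimal coupling of $\mu_{2t}^i$ and $\mu_{2t}^j$. Convexity of $W$ and induction on $t$ prove \eqref{eq:contract}.

Suppose $\cN$ is regular. Step $2t+1$ is Gaussian, so we can integrate Lemma~\ref{lem:smooth} against the same coupling. Since $\|vv^\dagger-v'v'^\dagger\|_1=2\delta(v,v')$,
\[
 \E\TV(\mu_{2t+1}^i,\mu_{2t+1}^j)\le2^{Cn}\big(2\cdot2^{-cnt}\big)^{1/2}.
\]
The next kernel is common to both laws and cannot increase total variation. After renaming constants, \eqref{eq:tvinfo} gives \eqref{eq:forget}.
\end{proof}

\section{Depolarizing schedules and local refinements}
\label{app:depol}
\subsection{Singular values of low-weight operators}
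For $s\in[0,1/2]$, put $S(s)=h(s)+s\log3$ and $E(s)=h(\frac12-\sqrt{s(1-s)})$. The first function increases from $0$ and the second decreases to $0$, so \eqref{eq:pc} has a unique solution. At most $2^{nS(s)}$ Pauli strings have weight at most $sn$. The \emph{mean weight} of a nonzero $n$-qubit operator is the average weight of the strings in its Pauli expansion, with probabilities proportional to the squared moduli of the coefficients.

We use Beigi's inequality in the following form: \emph{a nonzero operator of rank at most $2^{nE(s)}$ has mean weight at least $sn$.} For positive operators this is \cite[Theorem~4]{beigi}, because $s\mapsto\frac12-\sqrt{s(1-s)}$ is a decreasing involution of $[0,1/2]$. The general case follows from \cite[Lemma~7]{beigi}. That lemma bounds the mean weight of $Y$ below by the average of the mean weights of $(Y^\dagger Y)^{1/2}$ and $(YY^\dagger)^{1/2}$.

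The next lemma replaces Lemma~\ref{lem:cost}(a). Its proof applies a low-degree filter at a small cost in rank, a device familiar from area-law proofs \cite{alv}.

\begin{lemma}
\label{lem:pauli}
Let $0<s_1<1/2$, $0<R<E(s_1)$ and $k=\lfloor2^{nR}\rfloor$. There is $c>0$ such that, for large $n$, every combination $A$ of Pauli strings of weight at most $s_1n$ satisfies $|A|_{(k)}^2\le2^{-cn}|A|_2^2$.
\end{lemma}
\begin{proof}
Choose $s_1<s_2<s_3<1/2$ and $0<\gamma<1/2$ with $R+S(\gamma)\le E(s_3)$, and put $l=\lfloor\gamma n\rfloor$. Normalize $|A|_2=1$. Let $A'$ keep the $k$ largest singular terms of $A$, and put $w=|A'|_2^2=\tr A^\dagger A'$. By Cauchy--Schwarz, the part of $A'$ of weight at most $s_1n$ has $|\cdot|_2$ norm at least $w$.

Let $\mathcal Q$ completely depolarize one uniformly chosen qubit. It multiplies a string of weight $j$ by $1-j/n$. The operator $Y=\mathcal Q^l(A')$ is a combination of the operators $PA'P$, where $P$ is a Pauli string of weight at most $l$. Hence $\rank Y\le k2^{nS(\gamma)}\le2^{nE(s_3)}$. Also $|Y|_2^2\ge(1-s_1)^{2l}w^2>0$.

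By Beigi's inequality, $Y$ has mean weight at least $s_3n$. So a fraction at least $s_3-s_2$ of $|Y|_2^2$ sits on weights above $s_2n$. That part has squared norm at most $(1-s_2)^{2l}w$. Therefore
\[
 w\le\frac1{s_3-s_2}\Big(\frac{1-s_2}{1-s_1}\Big)^{2l}. \qedhere
\]
\end{proof}

\subsection{Proofs of the two applications}
\begin{proof}[Proof of Theorem~\ref{thm:depol}]
The channel $\cD_a$ applies a uniformly chosen nonidentity Pauli matrix with probability $p=3(1-a)/4$.

(i) Here $p<p_c$. Choose $p<s_1<p_c$ and $S(s_1)<R<E(s_1)$. Repeat the proof of Theorem~\ref{thm:memory} with $R'=S(s_1)$ and with $\cT$ the set of Pauli strings of weight at most $s_1n$. For every retention in $[a,1]$, the operator $D_0$ in \eqref{eq:atypical} is a multiple of $\id$. By Hoeffding's inequality it is at most $e^{-2(s_1-p)^2n}\id$. For small $c$, one net $\cG$ and the operator $D=\eps^2\id$ therefore serve all these retentions. Moreover,
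\[
 \Big(\sum_y|A_y|_{(k)}^2\Big)^{1/2}\le\Big(\sum_y|A_y^\circ|_{(k)}^2\Big)^{1/2}+(\tr D_0)^{1/2}\le\eps
\]
by Lemma~\ref{lem:pauli}. So every Kraus decomposition of every allowed layer is admissible. Lemma~\ref{lem:criterion}(b) applies, and it allows the layer to depend on the past.

(ii) Increasing $a$ if necessary, assume $p_c<p<1/2$. With $\sigma_1,\sigma_2,\sigma_3$ the Pauli matrices, the eight operators
\[
 8^{-1/2}\Big(\sqrt{1-p}\;\id+\sqrt{p/3}\,(\pm\sigma_1\pm\sigma_2\pm\sigma_3)\Big)
\]
form a Kraus decomposition of $\cD_a$; it is a weak-measurement unraveling of the kind used in \cite{ci}. Their Choi vectors have entanglement $E(p)$. Hence $E_C\le E(p)<S(p)=S$, and Theorem~\ref{thm:forget} applies to the regular channel $\cD_a$.

For $a_t\le a$, follow step $t$ of that trajectory by an independent random Pauli string $P_t$ that implements $\cD_{a_t/a}^{\otimes n}$. The result is a source-blind trajectory for the given schedule. Conditionally on the strings, $U_1,U_2P_1,U_3P_2,\dots$ are independent Haar unitaries, and $P_T$ is a bijection of pure states. So \eqref{eq:forget} bounds the expectation of $I(X{:}K_T\mid P_1,\dots,P_T)$. This is at least $I(X{:}K_T)$, because the strings are independent of $X$.
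\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
If $\cN$ is not entanglement breaking, then $\tau$ is entangled \cite{hsr} and $E_C>0$ \cite{yang}. Choose $0<R<E_C$, $k=\lfloor2^{nR}\rfloor$, $\eps=2^{-8cn}$ and $\eta=\eps/\sqrt d$. Take an $(\eta/n)$-net of the unit sphere of single-qudit operators in the normalized Hilbert--Schmidt norm, and let $\cG$ be the set of its $n$-fold tensor products. Then $\log|\cG|=O(n^2)$. By telescoping, every product operator with $|A|_2=1$ is within $\eta$ of $\cG$ in $|\cdot|_2$, and hence within $\eps$ in operator norm. Together with Lemma~\ref{lem:cost}(a), this shows that for small $c$ every product decomposition of $\cM$ is admissible with $D=\eps^2\id$. If also $40c<R$, Lemma~\ref{lem:criterion}(a) applies.

If $\cN$ is entanglement breaking, it has a finite decomposition into rank-one Kraus operators \cite{hsr}. Use its $n$th tensor power at every step. Then $K_T$ is a function of the last outcome. Given $K_0=\psi_i$, that outcome has the law of a measurement on $\rho_{T-1}^i$ that does not depend on $i$. Thus $\TV(\mu_T^i,\mu_T^j)\le\frac12\|\rho_{T-1}^i-\rho_{T-1}^j\|_1$. Since $\cN$ is not unitary, \eqref{eq:density} and \eqref{eq:tvinfo} give \eqref{eq:forget}.
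\end{proof}

\end{document}
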